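\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\wfomc}{\ensuremath{\mathsf{WFOMC}}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\tb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lin}{\mathit{Linear}(\leq)}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\Last}{\mathit{End}}
\newcommand{\Pick}{\mathit{Pick}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
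\newtheorem{example}{Example}[section]

\title{What the Linear Order Axiom Can and Cannot Encode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting in two-variable logic with counting quantifiers remains polynomial in the domain size $n$ when one predicate must be a linear order.
Further constraints can then be \emph{encoded}, that is, replaced by a sentence with auxiliary predicates that gives the same non-zero total weight to each admissible relation and total weight zero to all others.
We study how far this method reaches when complex weights, arbitrary cardinality constraints and unary evidence are allowed.
First, a sequence of binary relations on ordered domains can be encoded with a bounded number of cells (one-element types) if and only if it has a quantifier-free definition from the order, unary predicates, and the predecessor relations within those predicates.
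For $n>2k$, the $k$-th predecessor takes $\Theta(k)$ cells.
Second, if the order is auxiliary and summed over, it encodes the tree and forest axioms.
Third, even then, connectivity, strong connectivity, acyclicity, bipartiteness and equivalence each need $\Omega((n/\log n)^{1/5})$ cells, also with the help of any fixed number of successor, tree or forest axioms.
The lower bounds use no complexity assumptions.
They concern encodings, not the running time of arbitrary algorithms.
\end{abstract}

\section{Introduction}
Many problems of lifted inference reduce to weighted first-order model counting (\wfomc).
A language is \emph{domain-liftable} if this task takes time polynomial in the domain size $n$ for each of its sentences.
The two-variable fragment \fotwo{} is domain-liftable \citep{vdb11,skolem,beame}, and so is its extension \ctwo{} by counting quantifiers \citep{c2}.

\citet{tk} showed that a linear order axiom may be added to \ctwo.
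Their algorithm uses $O(n^{p+1})$ arithmetic operations on a universal sentence with $p$ cells.
They also showed how to obtain more without changing the algorithm.
With auxiliary predicates, negative weights and cardinality constraints, they \emph{encoded} the predecessor and the second predecessor, the latter with 32 cells, and they suggested that the $k$-th predecessor can be encoded as well.

Other extensions have come with algorithms of their own.
They include trees \citep{tree}, forests, connectivity and acyclicity \citep{mbs}, bipartiteness and strong connectivity \citep{poly}, the $k$-th predecessor \citep{zou}, and a linear order together with the successor of a second order \citep{two,ordered}.
The last two papers also prove that two linear orders are $\#\mathsf{P}_1$-hard.
Acyclicity is known to subsume the linear order axiom.
Which of these extensions does the linear order axiom itself subsume?
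Hardness results cannot tell us, since all of them are domain-liftable.

In this paper, we answer that question for each of the graph axioms just listed, and we characterize the relations that can be encoded on top of a given order.
\begin{itemize}
\item With unary evidence allowed, the binary relations that can be encoded on an ordered domain with boundedly many cells are exactly the Boolean combinations of the order, unary predicates, and predecessor relations within unary predicates (Theorem~\ref{th:relations}).
For $n>2k$, the $k$-th predecessor needs at least $k+1$ cells, and $16k$ suffice (Theorem~\ref{th:pred}).
\item Connectivity, strong connectivity, acyclicity, bipartiteness and equivalence cannot be encoded with boundedly many cells.
This holds even if the order is auxiliary and arbitrary further axioms are imposed on auxiliary binary relations of total size $o(n^2)$ (Theorem~\ref{th:axioms}).
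It follows from a structure theorem for axioms with few models (Theorem~\ref{th:thin}).
\item The tree and forest axioms can be encoded by fixed \ctwo{} sentences with weights $\pm1$, if the order is reserved for that purpose (Theorem~\ref{th:trees}).
\end{itemize}

The obstacle in the second item is one of counting.
A relation $R$ is acyclic exactly when some order satisfies $\forall x\forall y: R(x,y)\Rightarrow x<y$, but the number of such orders depends on $R$.
We show that no weighting with boundedly many cells evens out these multiplicities.

The closest lower bounds that we know of concern graph parameters that are not homomorphism partition functions \citep{fls,cg} or are not definable in monadic logics \citep{schwentick,km}.
Those settings have either no order or a given one, whereas an encoding may take a signed sum over all $n!$ orders.%
\footnote{\citet{compile} prove unconditional lower bounds of another kind, on the size of circuits representing groundings of \fotwo{} sentences.}

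\section{Background}
The domain is $[n]=\{1,\ldots,n\}$, and a \emph{relation} is a subset of $[n]^2$.
A \emph{graph} is a symmetric irreflexive relation.
A \emph{pair} always consists of two distinct elements.
We write $\ind{\cdot}$ for the indicator of a statement.

\subsection{Cells and Tables}
Our sentences use equality and unary and binary predicates, and they contain no constants.
For a possible world $\omega$, we write $\omega[P]$ for the interpretation of a predicate $P$ and $|P|$ for its cardinality.

The \emph{cell} of an element $a$ lists the truth values of all atoms $U(a)$ and $P(a,a)$.
The \emph{table} of an ordered pair $(a,b)$ lists those of all atoms $P(a,b)$ and $P(b,a)$.
For a single relation $H$, the table is
$$H\tb{a,b}=\big(\ind{(a,b)\in H},\ind{(b,a)\in H}\big).$$
If $\psi(x,y)$ is quantifier-free, the truth of $\psi(a,b)\wedge\psi(b,a)$ depends only on the cells of $a$ and $b$ and the table of $(a,b)$.

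\subsection{Linear Order Axiom}
The axiom $\Lin$ requires $\leq$ to be a linear order of the domain.
The \emph{natural} order is $1\leq\cdots\leq n$.
A cell is \emph{valid} for $\psi$ if it satisfies $\psi(x,x)$ and $x\leq x$.
When we count cells, we count only the valid ones.

For a unary predicate $U$, let $\Pred_U(a,b)$ mean that $a<b$ are consecutive elements of $U$.
Relativizing the definitions of \citet{tk} and \citet{two}, we obtain
\begin{equation}\label{eq:pred}
\begin{aligned}
&\forall x\forall y:\Pred_U(x,y)\Rightarrow U(x)\wedge U(y)\wedge x<y,\\
&\forall x:\big(U(x)\wedge\exists y\,(U(y)\wedge x<y)\big)\Rightarrow\exists^{=1}y\,\Pred_U(x,y),\\
&\forall y\,\exists^{\leq1}x:\Pred_U(x,y).
\end{aligned}
\end{equation}
These sentences describe an injection that moves each non-maximal element of $U$ upwards within $U$.
By downward induction, the intended relation is their only solution.

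\subsection{Encodings}
We define encodings liberally, which makes the lower bounds stronger.

\begin{definition}
A \emph{scheme} over $[n]$ consists of a quantifier-free formula $\psi(x,y)$ with distinguished binary predicates $R$ and $\leq$, a set of other binary predicates called \emph{side predicates}, and a weight $W(\omega)\in\mathbb{C}$ for each model $\omega$ of $\forall x\forall y\,\psi\wedge\Lin$.

The \emph{frame} of $\omega$ consists of its order, the cell of every element, and the interpretations of the side predicates.
We require that $W(\omega)$ depend only on the frame and on the cardinalities of all predicates.

The scheme has \emph{side size} $s$ if, in each model of non-zero weight, at most $s$ unordered pairs carry a true side atom.
It is \emph{ordered} if it has no side predicates and all models of non-zero weight have the natural order.
\end{definition}

\begin{definition}
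The \emph{value} of a scheme is the function on relations
$$F(H)=\sum_{\omega:\ \omega[R]=H}W(\omega).$$
The scheme \emph{encodes} a set $\cA$ of relations if $F(H)=Z\cdot\ind{H\in\cA}$ for some $Z\neq0$.
An \emph{ordered encoding} of a relation $H$ is an ordered scheme that encodes $\{H\}$.
\end{definition}

An encoding can replace the axiom $R\in\cA$ in any sentence with which it shares only the predicate $R$.
The weighted count is then multiplied by $Z$.
Ordered encodings describe the case in which $R$ is determined by the order, as the predecessor is.
There it suffices, by symmetry, to consider the natural order.

The function $W$ can express the usual symmetric weights, all cardinality constraints, and linear combinations of counts such as those used in interpolation.
It can also express unary evidence, and arbitrary axioms on the side predicates.
For example, a fixed number of auxiliary successors, trees and forests gives side size $O(n)$.
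Both $\psi$ and $W$ may depend on $n$ in any way.

Quantifiers add nothing to this definition.
The next lemma is due to \citet{skolem} and \citet{c2}.
We include a proof of the form that we need.

\begin{lemma}\label{l:normal}
For every \ctwo{} sentence $\phi$ there is a quantifier-free $\psi$, independent of $n$, with the following property.
Suppose that the models of $\phi\wedge\Lin$ over $[n]$ carry weights that depend only on frames and cardinalities.
Then a scheme with formula $\psi$ has the same value and side size, and gives non-zero weight to no additional orders.
\end{lemma}

\begin{proof}
Naming subformulas by fresh predicates turns $\phi$ into a universal sentence and constraints $\forall x:U(x)\Leftrightarrow\exists^{\geq k}y\,B(x,y)$.
Each model has exactly one expansion to the new predicates.

Let $d(a)$ be the number of $B$-successors of $a$.
The indicator of the constraint at $a$ is $1-\sum_{j<k}\ind{d(a)=j}$ if $U(a)$ holds, and $\sum_{j<k}\ind{d(a)=j}$ otherwise.
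Expand the product over all $a$, and record the chosen term and its sign by fresh unary predicates.
What remains are conditions of the form ``$d(a)=j$ for all $a\in U_j$''.

To express such a condition, partition the $B$-atoms starting in $U_j$ among fresh predicates $B_1,\ldots,B_j$.
For each $i$, require that $|B_i|=|U_j|$ and that every element of $U_j$ has a $B_i$-successor.
There are $(j!)^{|U_j|}$ such partitions if the condition holds, and none otherwise.
We divide the weight by that number.

Finally, replace each requirement $\forall x\exists y\,\theta$ by $\forall x\forall y:\mathit{Sk}(x)\vee\neg\theta$, with a factor $-1$ for each element outside the fresh Skolem predicate $\mathit{Sk}$.
An element with a witness contributes $1$, and any other element contributes $1-1=0$.
All new factors depend only on cardinalities.
\end{proof}

\subsection{Letter Relations}
The following is a directed version of the letter graphs of \citet{letter}.

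\begin{definition}
A relation $L$ is a \emph{$q$-letter relation} for a given order if there are a coloring $c:[n]\to[q]$ and a map $\tau:[q]^2\to\{0,1\}^2$ with $L\tb{a,b}=\tau(c(a),c(b))$ whenever $a<b$.
Loops are unrestricted.
We write $\dist_q(H)$ for the least number of unordered pairs on which $H$ differs from a $q$-letter relation, minimized over all orders.
\end{definition}

The \emph{cutwidth} of a set of pairs is the maximum, over all $z$, of the number of its pairs $\{a,b\}$ with $a\leq z<b$ in the natural order.

\section{Approach}
We proceed in three steps.
First, we find symmetries that every scheme has, whatever its weights.
Second, we derive lower bounds from them, beginning with ordered schemes and then allowing the order to vary.
Third, we encode trees and forests and compare the strength of the axioms.

\subsection{Swapping Tables}
A \emph{swap} $e$ is given by two ordered pairs $(a,b)$ and $(a',b')$ with $\{a,b\}\neq\{a',b'\}$.
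The relation $eH$ arises from $H$ by exchanging their tables.
Given an order and a coloring $c$, the two pairs are \emph{alike} if
$$c(a)=c(a'),\qquad c(b)=c(b'),\qquad a<b\Leftrightarrow a'<b'.$$

\begin{definition}
A function $G$ on relations is \emph{$(p,s)$-exchangeable} if it is a finite sum $\sum_fG_f$ of the following kind.
Each index $f$ comes with an order, a coloring by $p$ colors, and at most $s$ marked unordered pairs.
Moreover, $G_f(eH)=G_f(H)$ for every $H$ and every swap $e$ of two unmarked pairs that are alike.
\end{definition}

\begin{lemma}\label{l:swap}
The value of a scheme with $p$ cells and side size $s$ is $(p,s)$-exchangeable.
For an ordered scheme, every index has the natural order and no marked pairs.
\end{lemma}

\begin{proof}
Let $f$ range over the frames of models of non-zero weight, and let $F_f$ be the contribution of the models with frame $f$.
Color the elements by their cells, and mark the pairs that carry a true side atom.
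For two unmarked pairs that are alike, exchange their tables for all binary predicates at once.
This preserves the frame, all cardinalities and the truth of $\forall x\forall y\,\psi$.
It is therefore a weight-preserving involution on the models with frame $f$, and it turns $\omega[R]=H$ into $eH$.
\end{proof}

Different frames admit different swaps, so $F$ itself need not be invariant under any of them.
The next two lemmas draw conclusions about the whole sum.
The first rests on the standard minimum-distance argument for Reed--Muller codes.

\begin{lemma}\label{l:cube}
Let $G=\sum_fG_f$ and $G(H)\neq0$.
Let $e_1,\ldots,e_t$ be swaps on $2t$ distinct unordered pairs, each of which changes $H$.
If every $G_f$ is invariant under at least $u$ of these swaps, then $G$ is non-zero on at least $2^u$ relations.
\end{lemma}

\begin{proof}
For $\mathbf{z}\in\{0,1\}^t$, let $H_{\mathbf z}$ arise from $H$ by applying the swaps $e_i$ with $z_i=1$.
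The swaps commute, and these $2^t$ relations are distinct.
Each function $\mathbf z\mapsto G_f(H_{\mathbf z})$ depends on at most $t-u$ variables.
Hence $\mathbf z\mapsto G(H_{\mathbf z})$ is a non-zero multilinear polynomial of some degree $d\leq t-u$.

Choose a monomial of degree $d$ with a non-zero coefficient.
That coefficient is unchanged by any assignment to the other $t-d$ variables.
So each of these $2^{t-d}$ assignments extends to a point where the polynomial is non-zero.
\end{proof}

The second lemma is an alternating identity of the kind used by \citet{dglrs} to characterize partition functions.

\begin{lemma}\label{l:sign}
Let $F$ be the value of an ordered scheme with $p$ cells.
Let $A,B\subseteq[n]$, where $|A|=p+1$ and all of $A$ precedes all of $B$.
For a permutation $\pi$ of $A$, let $H^\pi$ arise from $H$ by permuting the rows $(H\tb{a,b})_{b\in B}$, $a\in A$, according to $\pi$.
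Then $\sum_\pi\sgn(\pi)F(H^\pi)=0$.
\end{lemma}

\begin{proof}
In each frame $f$, two elements $a,a'\in A$ have the same cell.
Exchanging their rows amounts to swapping the alike pairs $(a,b)$ and $(a',b)$ for all $b\in B$.
This preserves $F_f$ and reverses the sign of $\pi$, so the sum vanishes for each $F_f$.
\end{proof}

\begin{corollary}\label{c:cut}
If $H$ has an ordered encoding with $p$ cells, then for every $z$ there are at most $p$ distinct rows $(H\tb{a,b})_{b>z}$ with $a\leq z$.
\end{corollary}

\begin{proof}
For $p+1$ distinct rows, the sum in Lemma~\ref{l:sign} would equal $F(H)\neq0$.
\end{proof}

\subsection{Relations on an Ordered Domain}
We now show that the predecessor construction, applied within unary predicates, accounts for all ordered encodings with boundedly many cells.

\begin{theorem}\label{th:relations}
For a sequence of relations $H_n\subseteq[n]^2$, the following are equivalent.
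\begin{enumerate}
\item[(a)] There is a $p$ such that every $H_n$ has an ordered encoding with at most $p$ cells.
\item[(b)] There is a $q$ such that every $H_n$ differs from a $q$-letter relation for the natural order on a set of pairs of cutwidth at most $q$.
\item[(c)] There is a quantifier-free formula $\theta(x,y)$ over $\leq$, unary predicates $U_1,\ldots,U_m$ and $\Pred_{U_1},\ldots,\Pred_{U_m}$ such that, for every $n$, some interpretation of $U_1,\ldots,U_m$ makes $\theta$ define $H_n$ on the natural order.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a) implies (b).}
Fix $n$ and write $H=H_n$.
We approximate $H$ once by rows and once by columns, and then compare the two approximations.

Call $a<a'$ \emph{far} if $H\tb{a,b}\neq H\tb{a',b}$ for at least $2p$ elements $b>a'$.
We claim that no $p+1$ elements are pairwise far.
Otherwise, choose one such witness $b$ for each couple $a<a'$ among them, so that couples sharing an element get different witnesses.
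This can be done greedily, since at most $2(p-1)$ witnesses are excluded at each step.
The swaps of $(a,b)$ with $(a',b)$ use distinct pairs, and each changes $H$.
Under any coloring by $p$ colors, one of them swaps alike pairs.
By Lemmas~\ref{l:swap} and~\ref{l:cube}, the value is non-zero on at least two relations, a contradiction.

Scan the domain upwards, selecting each element that is far from all those selected before.
This gives a set $S^+$ of at most $p$ elements.
Put $\alpha(a)=a$ for $a\in S^+$.
For any other $a$, let $\alpha(a)$ be an earlier element of $S^+$ that is not far from $a$.
Call a pair $a<b$ a \emph{row error} if $H\tb{a,b}\neq H\tb{\alpha(a),b}$.
Each $a$ is the smaller element of fewer than $2p$ row errors.

The mirror argument gives a set $S^-$ of at most $p$ elements and a map $\beta:[n]\to S^-$ with $\beta(b)\geq b$.
Call $a<b$ a \emph{column error} if $H\tb{a,b}\neq H\tb{a,\beta(b)}$.
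Each $b$ is the larger element of fewer than $2p$ column errors.

Color each element $v$ by $\alpha(v)$, $\beta(v)$ and the tables $H\tb{u,v}$ for $u\in S^+\cup S^-$, using a special symbol when $u=v$.
There are at most $p^25^{2p}$ colors.
For $a<b$, both predictions $H\tb{\alpha(a),b}$ and $H\tb{a,\beta(b)}$ depend only on the colors of $a$ and $b$.

Form a set $J$ as follows.
Whenever the predictions disagree for color classes $A\ni a$ and $B\ni b$, possibly equal, put the $4p$ smallest elements of $A$ and the $4p$ largest elements of $B$ into $J$.
A smaller class is included entirely.
The size of $J$ is bounded in terms of $p$.

The predictions agree on every pair $a<b$ with $a,b\notin J$.
Otherwise, the $4p$ smallest elements of the class of $a$ would all precede the $4p$ largest elements of the class of $b$.
Each of the resulting $16p^2$ pairs would be a row error or a column error.
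But fewer than $8p^2$ of them are errors of either given kind.

Refine the color of $v$ by the tables $H\tb{u,v}$ for $u\in J$, again with a special symbol when $u=v$.
Let $L$ agree with $H$ on the pairs that meet $J$, and with the common prediction on the others.
Then $L$ is a letter relation, and its number of colors is bounded in terms of $p$.
Call a pair \emph{exceptional} if $H$ and $L$ differ on it.
Such a pair avoids $J$ and is both a row error and a column error.

Fix $z$, and group the elements $a\leq z$ outside $J$ by $\alpha(a)$ and by their row $(H\tb{a,b})_{b>z}$.
By Corollary~\ref{c:cut}, there are at most $p^2$ groups.
All members of a group have the same exceptional partners $b>z$, and there are fewer than $2p$ of these.
If there is at least one, the bound on column errors shows that the group has fewer than $2p$ members.
Hence the exceptional pairs have cutwidth less than $4p^4$.

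\emph{(b) implies (c).}
Regard each pair $a<b$ on which the two relations differ as the interval $[a,b]$.
Each element lies in at most $2q$ of these intervals.
Greedy coloring from left to right splits them into $2q$ families of pairwise disjoint intervals.
Let $U_i$ hold all endpoints in the $i$-th family, and let $V_i$ hold its left endpoints.
The pairs of that family are then defined by $V_i(x)\wedge\Pred_{U_i}(x,y)$.

Boundedly many further unary predicates store, at each element $a$, its color, the map $\tau$, whether $(a,a)\in H_n$, and the table of the pair of each family that starts at $a$.
A case distinction over this data gives $\theta$, which depends only on $q$.

\emph{(c) implies (a).}
Take the sentences \eqref{eq:pred} for all $U_i$, together with $\forall x\forall y:R(x,y)\Leftrightarrow\theta(x,y)$.
Give a model weight $1$ if its order is natural and the $U_i$ have the required interpretation, and weight $0$ otherwise.
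Then apply Lemma~\ref{l:normal}.
\end{proof}

\begin{example}
Let $n=m^2$, and split the domain into $m$ intervals of length $m$.
Let $(a,b)\in H$ if $a<b$ and $a$ is the first element of the interval of $b$.
Corollary~\ref{c:cut} is no obstacle here, as each cut has at most two distinct rows.
However, the $m$ first elements are pairwise far unless $2p\geq m$.
By the claim in the proof above, an ordered encoding has $p\geq\sqrt n/2$.
Thus each marked element can be linked to the next marked element with boundedly many cells, but not to all the elements in between.
\end{example}

\subsection{Predecessor Relations}
Let $\Pred_k=\{(a,a+k):1\leq a\leq n-k\}$.
The upper bound below generalizes the coloring that \citet{tk} used for $k=2$, and it gives the same 32 cells in that case.
The lower bound shows that this construction is optimal up to a constant factor.

\begin{theorem}\label{th:pred}
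Let $k\geq1$ and $n>2k$.
Every ordered encoding of $\Pred_k$ has at least $k+1$ cells.
There is one with $16k$ cells that uses only cardinality constraints and weights $\pm1$.
\end{theorem}

\begin{proof}
For $z=k+1$, the element $1$ has no partner beyond $z$, and the elements $2,\ldots,k+1$ have distinct partners beyond $z$.
Corollary~\ref{c:cut} gives the lower bound.

For the upper bound, take irreflexive predicates $Q_1$ and $Q_2$ of cardinality $n$.
Require that every element has an outgoing and an incoming edge in each, so that both are permutations without fixed points.
Let unary predicates $C_0,\ldots,C_{k-1}$ partition the domain.
For all $x$, $y$ and $i$, require
\begin{align*}
P(x,y)&\Leftrightarrow Q_1(x,y)\wedge x\leq y, & C_i(x)\wedge P(x,y)&\Rightarrow C_{(i+1)\bmod k}(y),\\
R(x,y)&\Leftrightarrow Q_2(x,y)\wedge x\leq y, & C_i(x)\wedge Q_2(x,y)&\Rightarrow C_i(y),
\end{align*}
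and add the constraints $|P|=n-1$ and $|R|=n-k$.

A permutation of an ordered set cannot move the maximum upwards.
If it moves all other elements upwards, it maps each of them to its successor.
Hence $P=\Pred_1$, and the $C_i$ are the residue classes modulo $k$, named in one of $k$ ways.
The relation $Q_2$ permutes each class, so the same observation and $|R|=n-k$ give $R=\Pred_k$.
Each class has at least two elements, so the required permutations exist.

The natural order therefore has exactly $k$ models, all with $R=\Pred_k$.
The four existential requirements need four Skolem predicates.
A valid cell is determined by these predicates and by the index $i$, which gives $16k$ cells.
\end{proof}

\subsection{Axioms with Few Models}
From now on, the order is auxiliary and varies from frame to frame.
We need one family of swaps that works for all orders and colorings at once, and we choose it at random.

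\begin{theorem}\label{th:thin}
Let $n\geq2$, and let $G$ be a $(p,s)$-exchangeable function that is non-zero on exactly $M$ relations.
If $G(H)\neq0$, then
$$\dist_p(H)^3\leq64\,p^2n^4\big(n\ln(np)+s+\log_2M\big).$$
\end{theorem}

\begin{proof}
Put $D=\dist_p(H)$ and $N=\binom n2$, and assume $D\geq1$.
Let $t=\lceil D/4\rceil$.
A constant map $\tau$ can match at least one pair, so $2t\leq D+1\leq N$.
Draw $2t$ unordered pairs uniformly without replacement, and orient each independently at random.
The $i$-th swap consists of the pairs drawn in positions $2i-1$ and $2i$.

Fix an order and a coloring $c:[n]\to[p]$.
Call a swap \emph{useful} if its pairs are alike and it changes $H$.
We first bound the probability that a swap is useful, conditioned on all earlier swaps.

At most $2(t-1)<D/2$ pairs have been used before.
Sort the unused pairs $a<b$ into $p^2$ classes according to $(c(a),c(b))$.
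In each class $j$, choose a most frequent table of $H$, and let $d_j$ count the pairs with another table.
The chosen tables define a $p$-letter relation, so $\sum_jd_j\geq D/2$.
Class $j$ has at least $d_j$ members, and each differs in its table from at least $d_j$ others.
Hence there are at least
$$\sum_jd_j^2\geq\frac{D^2}{4p^2}$$
ways to draw two unused pairs, in order, from one class and with different tables.
Their orientations agree with probability $1/2$.
The conditional probability of a useful swap is thus at least $\delta=D^2/(8p^2N^2)$.

The number of useful swaps therefore stochastically dominates a binomial variable with mean
$$\lambda=t\delta\geq\frac{D^3}{8p^2n^4}.$$
By the Chernoff bound, it is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

If $\lambda\leq8n\ln(np)$, the theorem follows.
Otherwise, take a union bound over the $n!\,p^n\leq(np)^n$ orders and colorings.
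It gives one sequence of swaps in which more than $\lambda/2$ are useful for each of them.
Discard the swaps that do not change $H$.
A marked pair occurs in at most one swap, so every $G_f$ is invariant under at least $\lambda/2-s$ of the remaining swaps.
Lemma~\ref{l:cube} yields $\lambda\leq2(s+\log_2M)$, and the theorem follows again.
\end{proof}

When side relations of size $o(n^2)$ are allowed, the resulting necessary condition is also sufficient.

\begin{corollary}\label{c:thin}
Let $\cA_n$ be a non-empty set of relations over $[n]$, with $|\cA_n|=2^{o(n^2)}$.
The sets $\cA_n$ have encodings with boundedly many cells and side size $o(n^2)$ if and only if $\max_{H\in\cA_n}\dist_q(H)=o(n^2)$ for some fixed $q$.
\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{l:swap} and Theorem~\ref{th:thin}.
For sufficiency, fix for each $H\in\cA_n$ a nearest $q$-letter relation, with its order, coloring and map $\tau$.
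Store the color and $\tau$ at every element by unary predicates.
Let one side predicate hold the atoms off the diagonal on which the two relations differ.
The formula $\psi$ computes $R(x,y)$ for $x\neq y$ from this data, and the loops of $R$ are part of the cells.
A frame now determines the whole model.
Give weight $1$ to the chosen frames and weight $0$ to all others.
\end{proof}

The sufficiency part uses the full freedom in the choice of $W$, and it does not provide an efficient algorithm.

\subsection{Connectivity and Acyclicity}
To apply Theorem~\ref{th:thin}, we need relations that are far from all letter relations.

\begin{lemma}\label{l:far}
Let $X_1,\ldots,X_{4p},Y_1,\ldots,Y_{4p}$ be disjoint sets of size $r\geq1$.
Suppose that there is a table $T$ such that, for all $x\in X_i$ and $y\in Y_j$, we have $H\tb{x,y}=T$ exactly when $i=j$.
Then $\dist_p(H)\geq2pr^2$.
\end{lemma}

\begin{proof}
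Let $L$ be a $p$-letter relation for some order.
Choose $x_i\in X_i$ and $y_i\in Y_i$ uniformly and independently.
Group the indices $i$ by the color of $x_i$ and by whether $x_i<y_i$.
There are at most $2p$ groups.

In a group with $x_i<y_i$, let $h$ be the index with the smallest $x_h$.
In a group of the other kind, take the largest.
For every other index $j$ in the group, the pairs $(x_h,y_j)$ and $(x_j,y_j)$ are alike.
Their tables agree in $L$ and differ in $H$, so $H$ and $L$ differ on one of them.

This gives at least $4p-2p=2p$ distinct differences among the pairs $\{x_i,y_j\}$.
Any fixed pair is of this form with probability at most $r^{-2}$.
Taking expectations proves the lemma.
\end{proof}

There are $2^{\Theta(n^2)}$ connected graphs and $2^{\Theta(n^2)}$ acyclic relations, so Theorem~\ref{th:thin} says nothing about their indicators directly.
We apply it to their M\"obius transforms, which are non-zero on few relations.
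The expansions that we use are classical.
Closely related polynomials underlie the algorithms of \citet{poly}.

\begin{theorem}\label{th:axioms}
Let $n\geq2$, and let $\cA$ be one of the following sets of relations over $[n]$: the equivalence relations, the connected graphs, the bipartite graphs, the acyclic digraphs, or the strongly connected digraphs.
Every encoding of $\cA$ with $p$ cells and side size $s$ satisfies
$$p^5\,(n\ln n+s)\geq2^{-30}n^2.$$
In particular, $p=\Omega((n/\log n)^{1/5})$ if $s=O(n\log n)$, and $p\to\infty$ if $s=o(n^2)$.
\end{theorem}

\begin{proof}
The inequality is immediate if $p>n/8$, so assume $p\leq n/8$.
Put $r=\lfloor n/(8p)\rfloor\geq n/(16p)$.
Fix a partition $\cP_0$ of $[n]$ into $4p$ blocks of size at least $2r$, and choose disjoint $r$-element sets $X_i,Y_i$ in its $i$-th block.
Let $\cQ_0$ be the same partition with its blocks ordered by $i$.

For each axiom, we find a $(p,s)$-exchangeable function that is non-zero on at most $n^{2n}$ relations, one of which, $H_0$, satisfies the hypothesis of Lemma~\ref{l:far}.
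Then $\dist_p(H_0)\geq n^2/(128p)$, and Theorem~\ref{th:thin} gives
$$\frac{n^6}{2^{21}p^3}\leq64\,p^2n^4\,(5n\ln n+s),$$
which implies the claim.

Scale the weights so that the value $F$ is the indicator of $\cA$.
For \emph{equivalence}, take $F$ itself, and let $H_0$ have the blocks of $\cP_0$ as its classes.

In the other cases, let $\cU$ be the set of all graphs if the axiom is undirected, and the set of all irreflexive relations otherwise.
By M\"obius inversion, every function $G$ on relations determines a unique function $\widehat G$ that vanishes outside $\cU$ and satisfies
$$G(H)=\sum_{H'\in\cU}\widehat G(H')\,\ind{H\subseteq H'}\qquad\text{for all }H\in\cU.$$
The map $G\mapsto\widehat G$ is linear.
A swap preserves both $\cU$ and inclusion, so $\widehat G$ is invariant under every swap under which $G$ is.
Hence $\widehat F=\sum_f\widehat{F_f}$ is $(p,s)$-exchangeable.
It remains to compute $\widehat F$.

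\emph{Connectivity.}
For a partition $\cP$, let $K_\cP$ consist of all ordered pairs inside its blocks.
Let $\kappa(H)$ be the number of components of $H$, and let $(u)_k=u(u-1)\cdots(u-k+1)$.
Count the maps $[n]\to[u]$ that are constant on components according to their partition into fibers.
This gives the polynomial identity
\begin{equation}\label{eq:components}
u^{\kappa(H)}=\sum_\cP(u)_{|\cP|}\,\ind{H\subseteq K_\cP}.
\end{equation}
Comparing the coefficients of $u$, we get
\begin{equation}\label{eq:connected}
\ind{H\text{ is connected}}=\sum_\cP\mu_\cP\,\ind{H\subseteq K_\cP},\qquad\mu_\cP=(-1)^{|\cP|-1}(|\cP|-1)!.
\end{equation}
There are at most $n^n$ partitions, and we take $H_0=K_{\cP_0}$.

\emph{Bipartiteness.}
For $\sigma:[n]\to\{0,1\}$, let $K_{\cP,\sigma}$ consist of the edges of $K_\cP$ whose ends differ under $\sigma$.
A bipartite graph has $2^{\kappa(H)}$ proper two-colorings.
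Multiplying \eqref{eq:components} by the number of proper two-colorings and setting $u=1/2$ gives
$$\ind{H\text{ is bipartite}}=\sum_{\cP,\sigma}(1/2)_{|\cP|}\,\ind{H\subseteq K_{\cP,\sigma}}.$$
There are at most $(2n)^n$ terms.
Let $\sigma_0$ be the indicator of $\bigcup_iY_i$, and take $H_0=K_{\cP_0,\sigma_0}$.
This graph has no isolated vertex, so $K_{\cP,\sigma}=H_0$ forces $\cP=\cP_0$.
Thus $\widehat F(H_0)=2^{4p}(1/2)_{4p}\neq0$.

\emph{Acyclicity.}
For an ordered partition $\cQ$, let $A_\cQ$ consist of all arcs from an earlier block to a later one.
Then
$$\ind{H\text{ is acyclic}}=\sum_\cQ(-1)^{n-|\cQ|}\,\ind{H\subseteq A_\cQ}.$$
Indeed, every term vanishes if $H$ has a cycle.
Otherwise, the first block may be any non-empty set $B$ of sources, and induction on the number of vertices reduces the sum to $\sum_B(-1)^{|B|-1}=1$.
There are at most $n^n$ ordered partitions, they give distinct relations, and we take $H_0=A_{\cQ_0}$.

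\emph{Strong connectivity.}
Put $T_\cQ=A_\cQ\cup K_\cQ$ and $g(H)=\sum_\cQ(-1)^{|\cQ|}\ind{H\subseteq T_\cQ}$.
The strong components of $H$ form a poset.
The partitions counted by $g(H)$ correspond to chains from bottom to top in its lattice of order ideals.
By Hall's theorem, this alternating count is the M\"obius number of the lattice.
That number is $(-1)^k$ if the poset is an antichain of size $k$, and $0$ otherwise \citep[Proposition~3.8.5 and Example~3.9.6]{stanley}.

Consequently, $g$ is multiplicative over disjoint unions.
On weakly connected digraphs, $-g$ is the indicator of strong connectivity.
Applying \eqref{eq:connected} to the underlying graph gives
$$\ind{H\text{ is strongly connected}}=-\sum_\cP\mu_\cP\,\ind{H\subseteq K_\cP}\prod_{B\in\cP}g(H[B]),$$
where $H[B]$ is the digraph induced on $B$.
Expanding the products yields a combination of the indicators $\ind{H\subseteq\bigcup_{B\in\cP}T_{\cQ_B}}$, where each $\cQ_B$ is an ordered partition of $B$.
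There are at most $n^{2n}$ such unions, and each determines $\cP$ and all the $\cQ_B$.
The relation $H_0=T_{\cQ_0}$ thus has coefficient $\pm1$.
\end{proof}

\subsection{Trees and Forests}
A tree is a connected graph without cycles, so Theorem~\ref{th:axioms} might suggest that trees cannot be encoded either.
They can.
We cancel cycles by signs, as in combinatorial proofs of the matrix-tree theorem \citep{zeilberger}.
The order lets us attach exactly one sign to each cycle.
The difficulty is that the number of suitable orders depends on the cycle lengths.
We correct for this with the weights that arise when a random permutation is generated one cycle at a time \citep{feller}.

Let $\Theta$ be the conjunction of the sentences \eqref{eq:pred} for a unary predicate $S$ and of
\begin{align}
&\forall x\,\exists^{\leq1}y:\Par(x,y),\label{t1}\\
&\forall y:S(y)\Rightarrow\exists x\,(S(x)\wedge\Par(x,y)),\label{t2}\\
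&\forall x:\Last(x)\Leftrightarrow S(x)\wedge\exists y\,(\Par(x,y)\wedge y\leq x),\label{t3}\\
&\forall x\forall y:S(x)\wedge\neg\Last(x)\wedge\Par(x,y)\Rightarrow\Pred_S(x,y),\label{t4}\\
&\forall x\forall y:\Pick(x,y)\Rightarrow S(x)\wedge\neg\Last(x)\wedge S(y)\wedge y\leq x,\label{t5}\\
&\forall x:S(x)\wedge\neg\Last(x)\Rightarrow\exists^{=1}y\,\Pick(x,y).\label{t6}
\end{align}
True $\Last$-atoms have weight $-1$, and all other literals have weight $1$.

\begin{lemma}\label{l:function}
Fix a partial function $\Par$ on $[n]$.
The models of $\Theta\wedge\Lin$ that extend it have total weight $n!$ if it has no cycle, and $0$ otherwise.
A fixed point counts as a cycle.
\end{lemma}

\begin{proof}
Sentence \eqref{t2} says that $S\subseteq\Par(S)$.
Since $S$ is finite, this means that $S$ is a union of cycles.
Fix such an $S$, with $m$ elements and $k$ cycles of lengths $\ell_1,\ldots,\ell_k$.
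We claim that it contributes $(-1)^kn!$.

Given an order on $S$, name its elements $1,\ldots,m$ by position.
Sentences \eqref{t3} and \eqref{t4} can be satisfied exactly when $\Par(i)\leq i+1$ for all $i$.
Then the cycle through $1$ has the form $1\to2\to\cdots\to j\to1$, and the same argument applies to the remaining positions.
So each cycle occupies an interval, and $\Last$ marks the last position of each interval.
An admissible order on $S$ is thus given by an arrangement $\rho$ of the cycles and a first element of each cycle.

The marked positions are $m_j=\ell_{\rho(1)}+\cdots+\ell_{\rho(j)}$ for $j\in[k]$.
By \eqref{t5} and \eqref{t6}, each unmarked position $i$ has $i$ choices for $\Pick$.
That gives $m!/(m_1\cdots m_k)$ choices in total.
The number of choices for the order on $S$ together with $\Pick$ is therefore
$$m!\sum_\rho\prod_{j=1}^k\frac{\ell_{\rho(j)}}{\ell_{\rho(1)}+\cdots+\ell_{\rho(j)}}=m!.$$
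To see the equality, draw the cycles without replacement, each with probability proportional to its length.
The product is the probability of drawing $\rho(k),\ldots,\rho(1)$ in this order, so the sum is $1$.

Each order on $S$ extends to $n!/m!$ orders on $[n]$, and the sign is $(-1)^k$.
This proves the claim.
Summing $(-1)^kn!$ over all sets of cycles gives $n!$ if there is no cycle, and $0$ otherwise.
\end{proof}

\begin{example}
Let $n=3$, and let $\Par$ exchange $1$ and $2$ and fix $3$.
The sets $S=\emptyset$, $\{3\}$ and $\{1,2\}$ contribute $6$, $-6$ and $-6$.
For $S=[3]$, only four orders are admissible.
The orders $123$ and $213$ allow one choice of $\Pick$ each, whereas $312$ and $321$ allow two.
They contribute $6$, and the total is $0$.
\end{example}

\begin{theorem}\label{th:trees}
There are \ctwo{} sentences $\Theta_{\mathrm{tree}}$ and $\Theta_{\mathrm{forest}}$, with symmetric weights $\pm1$, such that the following holds for all $n\geq1$.
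The models of $\Theta_{\mathrm{tree}}\wedge\Lin$ with $\omega[R]=H$ have total weight $n\cdot n!\cdot\ind{H\text{ is a tree}}$.
Those of $\Theta_{\mathrm{forest}}\wedge\Lin$ have total weight $n!\cdot\ind{H\text{ is a forest}}$.
\end{theorem}

\begin{proof}
Call $x$ a \emph{root} if $\forall y\,\neg\Par(x,y)$.
Partial functions without cycles are exactly the parent functions of rooted forests.

For trees, add to $\Theta$ that there is exactly one root and that $R(x,y)\Leftrightarrow\Par(x,y)\vee\Par(y,x)$.
A tree can be rooted in $n$ ways, so Lemma~\ref{l:function} gives the result.

For forests, the number of rootings varies.
We remove this dependence with an idea of \citet{fermion}.
Add to $\Theta$ that $\Link$ is a symmetric irreflexive relation on the roots in which each root has at most one partner.
Define $R$ by
$$R(x,y)\Leftrightarrow\Par(x,y)\vee\Par(y,x)\vee\Link(x,y).$$
Give weight $-1$ to the true atoms of a fresh predicate equivalent to $\Link(x,y)\wedge x\leq y$.
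Each linked pair of roots then contributes $-1$, regardless of the order.

By Lemma~\ref{l:function}, only parent functions without cycles contribute, and for these $R$ is a forest.
A given forest arises by choosing, in each component, either a vertex as its only root or an edge as its link.
Its total weight is $n!\prod_C(|V(C)|-|E(C)|)=n!$, where $C$ ranges over the components.
\end{proof}

Hence, for a \ctwo{} sentence $\phi$ that shares only $R$ with $\Theta_{\mathrm{tree}}$, the weighted count of $\phi$ under the tree axiom equals that of $\phi\wedge\Theta_{\mathrm{tree}}\wedge\Lin$ divided by $n\cdot n!$.
The same holds for forests, with divisor $n!$.
The known domain-liftability of both axioms thus follows from the theorem of \citet{tk}.

\subsection{Comparing the Axioms}
It remains to check that the order is needed in Theorem~\ref{th:trees}, and that trees cannot simulate it in turn.

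\begin{theorem}\label{th:strict}
\begin{enumerate}
\item[(a)] An ordered scheme that encodes the trees or the forests on $[n]$ has at least $\lfloor n/3\rfloor$ cells.
In particular, so does an encoding that uses neither the order nor side predicates.
\item[(b)] Consider schemes without the predicate $\leq$ and its axiom, whose side predicates have any size but are symmetric in all models of non-zero weight.
Such a scheme needs at least $\lceil n/2\rceil$ cells to encode the linear orders on $[n]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $m=p+1\leq n/3$.
For $i\in[m]$, put $a_i=i$, $b_i=m+i$ and $v_i=2m+i$.
For a permutation $\pi$ of $[m]$, let $H_\pi$ have the edges $a_ib_{\pi(i)}$ and $b_iv_i$ for all $i$, and $v_ia_i$ for $i\geq2$.
Attach all remaining elements to $v_1$ as leaves.

If $\pi$ is a single cycle, then $H_\pi$ is a tree.
Otherwise, a cycle of $\pi$ that avoids $1$ gives a cycle in $H_\pi$.
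All $m$-cycles have the same sign, so $\sum_\pi\sgn(\pi)F(H_\pi)\neq0$.
This contradicts Lemma~\ref{l:sign} for $A=\{a_1,\ldots,a_m\}$ and $B=\{b_1,\ldots,b_m\}$.

(b) Suppose that $p<\lceil n/2\rceil$.
For a set $I$ of unordered pairs of odd elements, let $H_I$ be the natural order with those pairs reversed.
If $\{a,b\}\in I$ and $a<b$, then $H_I$ contains the cycle $a\to a+1\to b\to a$.
Hence $\sum_I(-1)^{|I|}F(H_I)=F(H_\emptyset)\neq0$.

In each frame, however, two odd elements $a$ and $b$ have the same cell.
Exchanging the truth values of $P(a,b)$ and $P(b,a)$ for all binary predicates preserves $\forall x\forall y\,\psi$, the cardinalities and the symmetric side predicates.
So the contribution of each frame to the alternating sum vanishes, a contradiction.
\end{proof}

A strict linear order is an acyclic tournament, so the acyclicity axiom encodes the linear order axiom \citep{ordered}.
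Together with Theorems~\ref{th:axioms}, \ref{th:trees} and~\ref{th:strict}, this gives the chain
$$\ctwo\ \prec\ \ctwo+\text{tree}\ \prec\ \ctwo+\text{linear order}\ \prec\ \ctwo+\text{acyclicity}.$$
Each language encodes the axiom to its left, if any, and cannot encode the one to its right with boundedly many cells.
In the same sense, Theorems~\ref{th:axioms} and~\ref{th:strict}(b) show that the linear order and connectivity axioms are incomparable.

\section{Conclusion}
With boundedly many cells and unary evidence, a given linear order encodes exactly the binary relations built from itself, unary predicates and predecessors within those predicates.
An auxiliary order also encodes trees and forests.
It does not encode connectivity, strong connectivity, acyclicity, bipartiteness or equivalence with boundedly many cells, even with side relations of size $o(n^2)$.
We do not claim that the exponent $1/5$ in Theorem~\ref{th:axioms} is optimal.
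We also leave open exactly which classes of sparse graphs an auxiliary order encodes without side predicates.

\end{document}
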